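# A SHARP THRESHOLD FOR LEARNING THE NASH SOLUTION IN QUADRATIC GAMES WITH GENERAL INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static quadratic game is repeated with independent, identically distributed data and zero-mean, square integrable cost disturbances. Each of $N$ players knows his own cost and the distribution of his own data, and observes past actions. The measurements may have any joint distribution. We give a scheme in which each player responds optimally to a regression estimate with fixed nonnegative weights. It converges in mean square and with probability one, in all games with coupling matrix $R$ and dependence index at most $\rho$, if and only if a linear matrix inequality in $I+\rho R$ is solvable. For two players the index is the maximal correlation of the measurements, and the condition is that $\rho^2R_{12}R_{21}$ have no eigenvalue in $[1,\infty)$. When $\rho$ is strictly beyond the threshold, no rule, even a centralized one that knows the costs, learns all the well-posed games of the class.

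**Key words.** Nash equilibrium, adaptive games, maximal correlation, nonparametric regression, summability

**AMS subject classifications.** 91A26, 91A27, 62L20, 62G08, 40G10

## 1. Introduction

This paper asks when players who are ignorant of each other's costs and information can reach the Nash solution of a quadratic game by playing it repeatedly. Papavassilopoulos [1] treated two players with jointly Gaussian measurements. In his scheme each player regresses the opponent's past actions linearly on his own past measurements, with equal weights, and responds optimally to the resulting forecast. Let $R_{12},R_{21}$ be the matrices coupling the costs and $\sigma_1$ the largest canonical correlation of the measurements. The main theorem of [1] gives convergence, in mean square and with probability one, if and only if the eigenvalues of $\sigma_1^2R_{12}R_{21}$ lie in the parabolic region $\operatorname{Re}\lambda+\frac14(\operatorname{Im}\lambda)^2<1$.

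Two questions motivate our work. First, a player who does not know what his opponent measures can hardly know that the measurements are jointly Gaussian. Without this assumption the equilibrium is in general nonlinear, and a whole function must be learned. Second, the parabola belongs to one particular scheme, and one would like to know which restriction belongs to the problem itself.

We keep the quadratic costs, the zero-mean disturbances and the independence of the stages. For two players we replace the parabolic region by the whole plane slit along $[1,\infty)$, and we allow arbitrary measurements, with the maximal correlation in place of $\sigma_1$. For $N$ players the condition becomes a linear matrix inequality, which is necessary and sufficient for convergence under all information structures of a given degree of dependence (Theorem 3). Strictly beyond this threshold, every learning rule fails on some game whose equilibrium equation has a bounded inverse (Theorem 4). In the Gaussian setting of [1], our mean square error is $O(t^{-p})$ for every $p<1$ throughout the enlarged region (Theorem 2).

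After [1], the closest work known to us is that of Chen and White [3], who study recursive nonparametric learning of equilibria under stability hypotheses on the mean dynamics. Recent convergence results concern a Bayesian resource acquisition game [7], dynamic linear-quadratic games with a contracting best response [8], co-coercive games [9], and, by means of negative step sizes, convex-concave zero-sum problems [10]. Our condition admits general-sum games that are not monotone and whose usual mean dynamics are unstable. Existence and uniqueness of the equilibrium, apart from learning, are studied in [2] for Gaussian measurements and in [4], [5] for general ones. The impossibility theorem of Hart and Mas-Colell [11] concerns uncoupled dynamics. The obstruction in Theorem 4 is statistical, and it remains when the players pool their costs and observations.

Section 2 treats the deterministic game and introduces the weights. Section 3 contains the stochastic scheme and the main results, followed by remarks on their meaning. Section 4 gives conclusions. The three longer proofs are in the appendices.

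## 2. Deterministic case

Player $i$, $1\le i\le N$, chooses $u_i\in\mathbb R^{m_i}$ and has the cost
$$J_i=\tfrac12u_i'u_i+\sum_{j\ne i}u_i'R_{ij}u_j+u_i'c_i. \tag{1}$$
Let $R$ be the block matrix with blocks $R_{ij}$ and with $R_{ii}=0$. The Nash equilibria are the solutions of $(I+R)u+c=0$.

By *weights* we mean numbers $w_{kl}\ge0$, $0\le l\le k$, with $\sum_lw_{kl}=1$ for each $k$. If every player responds optimally to a weighted average of past actions, then
$$u^{k+1}=-c-R\sum_{l=0}^kw_{kl}u^l. \tag{2}$$
The three deterministic schemes of [1] have this form. Define polynomials by
$$f_0=1,\qquad f_{k+1}(z)=z\sum_{l=0}^kw_{kl}f_l(z). \tag{3}$$
Two solutions of (2) that differ initially by $d$ differ by $f_k(-R)d$ at step $k$. For any weights, induction gives
$$f_k(\lambda)\ge1\qquad\text{for real }\lambda\ge1. \tag{4}$$
The following lemma, proved in Appendix A, shows that this is the only obstacle.

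**LEMMA 1.** *There are weights for which $f_k\to0$ uniformly on every compact subset of $\mathbb C\setminus[1,\infty)$.*

We fix these weights for the rest of the paper. If $-R$ has no eigenvalue in $[1,\infty)$, there is a unique equilibrium, it is a constant solution of (2), and $f_k(-R)\to0$ by Cauchy's formula. Together with (4), this proves the following.

**THEOREM 1.** *Recursion (2) converges to one and the same equilibrium from every initial condition if and only if $-R$ has no eigenvalue in $[1,\infty)$. The condition is necessary for every choice of nonnegative weights.*

*Remark 1.* Recursion (2) is a mean value iteration in the sense of Mann [12]. That the geometric series can be summed throughout the slit plane goes back to Mittag-Leffler and Lindelöf [13], and the use of summability methods for linear equations is classical [14]. Lemma 1 arranges this idea so that *every* intermediate iterate is controlled. We need this because every iterate is played.

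## 3. The stochastic case

Player $i$ now observes a measurement $y_i$ with values in a standard Borel space. He uses a square integrable strategy $u_i=\gamma_i(y_i)$ and has the cost
$$J_i=E\Big[\tfrac12u_i'u_i+\sum_{j\ne i}u_i'R_{ij}u_j+u_i's_i\Big],\qquad Es_i=0,\quad E|s_i|^2<\infty. \tag{5}$$
A *game* consists of $R$ and the joint law of $(s_i,y_i)_{i\le N}$, which is otherwise arbitrary. In [1], $N=2$, $s_i=S_ix$ and $y_i=C_ix$, where $x$ is a standard Gaussian vector and $C_iC_i'=I$.

Let $H_i$ be the space of real, square integrable, zero-mean functions of $y_i$. Regard $H=\bigoplus_iH_i^{m_i}$ as a closed subspace of the square integrable random vectors, with $\|\gamma\|^2=\sum_iE|\gamma_i(y_i)|^2$. Let $P$ be the orthogonal projection onto $H$, and put $c_i=E[s_i\mid y_i]$.

A profile is a Nash equilibrium if and only if $\gamma_i+\sum_jR_{ij}E[\gamma_j\mid y_i]+c_i=0$ for all $i$. Hence the equilibria are the sums of a constant vector in $\ker(I+R)$ and a solution of
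$$\gamma+PR\gamma+c=0,\qquad\gamma\in H. \tag{6}$$
We call the game *well posed* if $I+PR$ has a bounded inverse on $H$. It then has a unique zero-mean equilibrium, which is the only equilibrium if $\det(I+R)\neq0$.

The *dependence index* of the game is the least $\rho\in[0,1]$ for which
$$E\Big(\sum_ih_i\Big)^2\ge(1-\rho)\sum_iEh_i^2\qquad\text{for all }h_i\in H_i. \tag{7}$$
For $\rho=1$, (7) is no restriction. For $N=2$, a change of sign of $h_2$ shows that the index is the maximal correlation of $y_1$ and $y_2$. For general $N$ the same quantity appears in the study of additive principal components [16].

**The scheme.** The game is played at $t=1,2,\ldots$ with independent copies $(s_{it},y_{it})_{i\le N}$ of the data. Player $i$ knows his own matrices $R_{ij}$ and the law of $(s_i,y_i)$. He observes his own measurements and the past actions of the others.

He chooses an orthonormal basis of $H_i$ consisting of bounded functions. One is obtained by orthonormalizing the centered indicators of a countable generating algebra. Time is divided into epochs $e=1,2,\ldots$, and in epoch $e$ he uses the column vector $\varphi_{ie}$ of the first few basis functions. Their number tends to $\dim H_i$, slowly enough that
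$$\sup_y|\varphi_{ie}(y)|^2=O(2^{ae})\qquad\text{for some }a\in[0,1). \tag{8}$$
He can always arrange this by himself, for instance with $a=\frac12$.

Epoch $e$ consists of $k_e=\lceil\sqrt e\,\rceil$ batches, numbered $k=0,\ldots,k_e-1$, of $2^e$ stages each. During batch $k$ the players use a profile $\gamma^{e,k}$. At its end player $i$ computes
$$g_i^{e,k}(\cdot)=2^{-e}\sum_{t\text{ in the batch}}\Big(\sum_jR_{ij}u_{jt}\Big)\varphi_{ie}(y_{it})'\varphi_{ie}(\cdot), \tag{9a}$$
$$\gamma_i^{e,k+1}=-c_i-\sum_{l=0}^kw_{kl}\,g_i^{e,l}. \tag{9b}$$
The next epoch starts from $\gamma^{e+1,0}=\gamma^{e,k_e}$. The initial condition $\gamma^{1,0}\in H$ is arbitrary and nonrandom.

As in [1, (24)], each player thus responds optimally to a regression forecast of $\sum_jR_{ij}u_j$. Only the regressors and the weights on past observations have changed.

Write $\gamma^{(t)}$ for the profile used at stage $t$. We say that the scheme *converges to* $\gamma^*$ if $\|\gamma^{(t)}-\gamma^*\|\to0$ both in mean square and with probability one. Let $P_e$ be the orthogonal projection onto the profiles of the form $(K_i\varphi_{ie}(y_i))_{i\le N}$, with constant matrices $K_i$. The next result is proved in Appendix B. It does not require bounded regressors.

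**PROPOSITION 1.** *Let $H^0\subset H$ be a closed subspace containing $c$, the initial condition and the ranges of all $P_e$. Put $B_e=-P_eR$ on $H^0$. Suppose that:*

(i) *some $\gamma^*\in H^0$ solves (6), and $b_e=\|(P-P_e)R\gamma^*\|\to0$;*

(ii) *for some $M$, we have $\|(\lambda-B_e)^{-1}\|\le M$ for all $e$ and all real $\lambda\ge1$;*

(iii) *for some $\kappa$ and $a\in[0,1)$, we have $\sum_iE[|(R\gamma)_i|^2|\varphi_{ie}(y_i)|^2]\le\kappa2^{ae}\|\gamma\|^2$ for all $e$ and $\gamma\in H^0$.*

*Then (9) converges to $\gamma^*$. If moreover $b_e^2=O(2^{-\beta e})$ with $\beta>0$, then*
$$E\|\gamma^{(t)}-\gamma^*\|^2=O(t^{-p})\qquad\text{for every }p<\min(\beta,1-a). \tag{10}$$

**Gaussian measurements.** Suppose first that $s_i=S_ix$ and $y_i=C_ix$ as in [1], with any number of players. Take $\varphi_{ie}(y_i)=y_i$ in place of the bounded basis, and let $H^0$ consist of the linear profiles $\gamma_i=K_iy_i$. Each $B_e$ is then the restriction $B$ of $-PR$ to $H^0$:
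$$(BK)_i=-\sum_jR_{ij}K_jC_jC_i'.$$

Condition (iii) holds with $a=0$, since its left side is a fixed quadratic form on a finite-dimensional space. If $B$ has no eigenvalue in $[1,\infty)$, then (ii) holds, and (i) holds with $b_e=0$. If $B$ has such an eigenvalue, take two initial conditions differing by a corresponding real eigenvector. By (4), the means of the two processes always differ by a multiple of that vector with coefficient at least one.

For $N=2$, a number $\lambda\neq0$ is an eigenvalue of $B$ exactly when $\lambda^2$ is an eigenvalue of $K_1\mapsto R_{12}R_{21}K_1C_1C_2'C_2C_1'$. The nonzero eigenvalues of this map are the nonzero products of eigenvalues of $R_{12}R_{21}$ with squared canonical correlations. We have proved the following.

**THEOREM 2.** *In the finite-dimensional Gaussian game, scheme (9) with regressors $y_i$ converges to one and the same equilibrium from every linear initial condition if and only if $B$ has no eigenvalue in $[1,\infty)$. For $N=2$ this means that $\sigma_1^2R_{12}R_{21}$ has no eigenvalue in $[1,\infty)$. The mean square error is then $O(t^{-p})$ for every $p<1$.*

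**General measurements.** Now the operators $B_e$ change with $e$ and need not converge in norm. We obtain (ii) from the following condition.

> $(C_\rho)$ There is a real matrix $D=\operatorname{diag}(D_1,\ldots,D_N)$, with $m_i\times m_i$ blocks that need not be symmetric, such that
> $$D(I+\rho R)+(I+\rho R)'D'\ \text{ is positive definite.}$$

The matrix $D$ is used only in the proofs. The players do not need to know it.

**LEMMA 2.** (a) *The set of $\rho\ge0$ for which $(C_\rho)$ holds is an interval $[0,\rho_c)$, where $0<\rho_c\le\infty$.*

(b) *If $\rho_c<\infty$, there are jointly Gaussian vectors $z_1,\ldots,z_N$, each standard, and a nonzero tuple of matrices $L=(L_i)$ such that*
$$L+\rho_c\mathcal TL=0,\qquad\text{where }(\mathcal TK)_i=\sum_jR_{ij}K_jT_{ji},\quad T_{ji}=Ez_jz_i'. \tag{11}$$

(c) *If $N=2$, then $\rho_c=\mu^{-1/2}$, where $\mu$ is the largest positive real eigenvalue of $R_{12}R_{21}$. If there is no such eigenvalue, then $\rho_c=\infty$.*

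*Proof.* (a) The condition is open in $\rho$ and holds at $0$. If $D$ satisfies $(C_\rho)$, the diagonal blocks show that $D+D'$ is positive definite. By convexity the same $D$ serves on $[0,\rho]$.

(b) Let $G$ range over the positive semidefinite matrices of trace one. The block diagonal parts of the matrices $(I+\rho_cR)G$ form a compact convex set. If this set did not contain zero, separation would give a block diagonal $D$ with $\operatorname{tr}(D(I+\rho_cR)G)>0$ for all such $G$. Taking $G$ of rank one would give $(C_{\rho_c})$, contrary to (a).

Hence there is a centered Gaussian vector $u$, not identically zero, such that $u_i+\rho_c\sum_jR_{ij}u_j$ is uncorrelated with $u_i$ for every $i$. Let the components of $z_i$ be an orthonormal basis of the span of the components of $u_i$, and write $u_i=L_iz_i$. If $u_i=0$, take instead an independent standard normal $z_i$ and $L_i=0$. Then $u_i+\rho_c\sum_jR_{ij}u_j$ is uncorrelated with $z_i$, which is (11).

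(c) If $\mu>0$ is an eigenvalue, then $I+\mu^{-1/2}R$ is singular, so $\rho_c\le\mu^{-1/2}$. Conversely, suppose $\rho_c<\infty$. Then (11) gives $L_1\ne0$ and
$$L_1=\rho_c^2R_{12}R_{21}L_1T_{12}T_{21}.$$
The symmetric matrix $T_{12}T_{21}$ has an eigenvector $d$ with $L_1d\neq0$, and its eigenvalue $\sigma^2$ lies in $[0,1]$. Applying the identity to $d$ shows that $\sigma\ne0$ and that $R_{12}R_{21}$ has the eigenvalue $(\rho_c\sigma)^{-2}\ge\rho_c^{-2}$. □

**LEMMA 3.** *Let $0<\rho\le1$ and let $(C_\rho)$ hold, so that $u'D(I+\rho R)u\ge\alpha|u|^2$ for some $\alpha>0$. Let $V_i\subset H_i$ be closed subspaces such that (7) holds for all $h_i\in V_i$. Let $P_V$ be the orthogonal projection onto $V=\bigoplus_iV_i^{m_i}$. Then, for $0\le\tau\le1$, the operator $I+\tau P_VR$ is invertible on $V$, and its inverse has norm at most $\|D\|/\alpha$.*

*Proof.* For $\gamma\in V$ let $G=E\gamma\gamma'$, and let $G_0$ be its block diagonal part. Applying (7) to linear combinations of the components of each $\gamma_i$ gives $G\succeq(1-\rho)G_0$. Therefore
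$$\widetilde G=G_0+\frac\tau\rho(G-G_0)=(1-\tau)G_0+\frac\tau\rho\big(G-(1-\rho)G_0\big)\succeq0.$$
Both $D$ and $D'$ map $V$ into itself, and $DR$ has zero diagonal blocks. Hence
$$\langle\gamma,D(I+\tau P_VR)\gamma\rangle=\operatorname{tr}\big(D(I+\tau R)G\big)=\operatorname{tr}\big(D(I+\rho R)\widetilde G\big)\ge\alpha\operatorname{tr}\widetilde G=\alpha\|\gamma\|^2.$$
By the Lax–Milgram theorem, $D(I+\tau P_VR)$ has an inverse on $V$ of norm at most $1/\alpha$. The matrix $D$ is invertible because $D+D'$ is positive definite. □

The next lemma is a known property of Gaussian variables (compare [17]). We include the short proof.

**LEMMA 4.** *Let each $y_i$ be a finite or infinite sequence of independent standard normal variables. Suppose that all these variables are jointly Gaussian and that every finite subfamily has covariance $\succeq(1-\rho)I$, where $0<\rho\le1$. Then (7) holds. If each $h_i$ is also orthogonal to the linear functions of $y_i$, then (7) holds with $\rho^2$ in place of $\rho$.*

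*Proof.* By Hermite expansion it suffices to treat finitely many coordinates. We may then write $y_i=\sqrt\rho\,x_i+\sqrt{1-\rho}\,\omega_i$, where the $x_i$ are jointly Gaussian and each is standard, and the $\omega_i$ are standard and independent of each other and of $x$. Given $x$, the $y_i$ are independent, so
$$E\Big(\sum_ih_i\Big)^2\ge E\operatorname{Var}\Big(\sum_ih_i\,\Big|\,x\Big)=\sum_i\Big(Eh_i^2-E\big(E[h_i\mid x_i]^2\big)\Big).$$
A Hermite polynomial $h$ of degree $d$ satisfies $E[h(y_i)\mid x_i]=\rho^{d/2}h(x_i)$. Only degrees $d\ge1$ occur in the first assertion, and only $d\ge2$ in the second. □

When $\rho_c<\infty$ and $0<\tau\le1$, let $\Gamma_\tau$ denote the joint law of the vectors $\sqrt\tau\,z_i+\sqrt{1-\tau}\,\omega_i$. Here the $z_i$ come from Lemma 2(b) and the $\omega_i$ are independent standard Gaussian noises. The covariance of $\Gamma_\tau$ is $\succeq(1-\tau)I$, so measurements with this law have index at most $\tau$. For such measurements, $PR$ acts on the coefficients of linear profiles as $\tau\mathcal T$.

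We can now state the main result.

**THEOREM 3.** *Fix $R$ and $0<\rho\le1$. The following are equivalent.*

(a) *Condition $(C_\rho)$ holds, that is, $\rho<\rho_c$.*

(b) *Every game (5) with coupling matrix $R$ and dependence index at most $\rho$ has a Nash equilibrium.*

(c) *Every such game is well posed, and scheme (9), with any bases chosen as in (8), converges to its zero-mean equilibrium from every initial condition in $H$, in mean square and with probability one.*

*For $N=2$ these statements hold if and only if $\rho^2R_{12}R_{21}$ has no eigenvalue in $[1,\infty)$.*

*Proof.* Assume (a). Lemma 3 with $V=H$ and $\tau=1$ shows that the game is well posed. We apply Proposition 1 with $H^0=H$. Condition (i) holds because $P_e\to P$ strongly, and (iii) follows from (8).

For (ii), let $V$ be the range of $P_e$ and put $\tau=1/\lambda$. For $h\in H$, the equation $\gamma+\tau P_eR\gamma=h$ is equivalent to
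$$\gamma=h+v,\qquad v\in V,\qquad(I+\tau P_eR)v=-\tau P_eRh.$$
Lemma 3 therefore gives (ii) with $M=1+\|R\|\|D\|/\alpha$. This proves (c), and (c) implies (b).

If (a) fails, then $\rho_c\le\rho$. Give the measurements the law $\Gamma_{\rho_c}$. By (11) we can choose a tuple $(S_i)$ outside the range of $I+\rho_c\mathcal T$. Put $s_i=S_iy_i$. If $\gamma$ were an equilibrium, linear or not, the matrices $K_i=E[\gamma_iy_i']$ would satisfy $E[\gamma_jy_i']=\rho_cK_jT_{ji}$ for $j\ne i$. The equilibrium equations would then give $(I+\rho_c\mathcal T)K=-S$, which is impossible. Thus (b) fails.

The last assertion is Lemma 2(c). □

The necessity in Theorem 3 rests on a game without an equilibrium. One might therefore hope that a better scheme works beyond $\rho_c$ whenever the game is well posed. The next theorem, proved in Appendix C, excludes this.

By a *learning rule* we mean any sequence of measurable maps that produce a square integrable profile $\hat\gamma^{(t)}$ from the first $t$ observations of all the $(s_i,y_i)$ and an independent random seed. The maps may depend on $R$, on $\rho$ and on the law of each pair $(s_i,y_i)$. This includes schemes in which the players communicate, openly or through their actions.

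**THEOREM 4.** *Let $\rho_c<\rho\le1$. There is a family of well-posed games with coupling matrix $R$, dependence index at most $\rho$, and the same law of $(s_i,y_i)$ throughout the family for each $i$, with the following property. For every learning rule there is a game in the family in which the distance from $\hat\gamma^{(t)}$ to the set of Nash equilibria does not tend to zero in probability.*

*Remark 2.* Let $\sigma_1=1$, let $R_{12}$ be the $2\times2$ identity, and let $R_{21}$ be three times a rotation by a right angle. The eigenvalues $\pm3\sqrt{-1}$ lie outside the parabola, so the scheme of [1] diverges. With these coupling matrices, scheme (9) converges for all measurements. No symmetric $D$ satisfies $(C_1)$ here, since Lyapunov's theorem would then force the eigenvalues of $I+R$ into the right half plane. In particular, rescaling the players' actions or costs does not make this game monotone.

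For two players with scalar actions, the parabola and the slit plane give the same condition. In that case Theorems 3 and 4 show that the threshold of [1] holds for general measurements, and that for them it cannot be raised.

*Remark 3.* With equal weights, the error in the mean generally decays like $t^{-\bar\lambda}$, where $\bar\lambda$ is the least real part of an eigenvalue of $I+\sigma_1R$ [1, §3, Remark 4]. This exponent tends to zero near the parabola. The exponent in Theorem 2 does not depend on the game, although the constant does.

For general measurements under $(C_\rho)$, suppose the bases are uniformly bounded and the $n$-term expansions of the functions $E[(R\gamma^*)_i\mid y_i]$ have squared error $O(n^{-2r})$. If the players use $\lceil2^{e/(2r+1)}\rceil$ basis functions in epoch $e$, then (10) holds for every $p<2r/(2r+1)$.

*Remark 4.* If $(C_1)$ holds, the assumption $Es_i=0$ can be dropped. Let $H_i$ consist of all square integrable functions of $y_i$. Then (7) is trivial with $\rho=1$, and the proof that (a) implies (c) gives convergence to the unique equilibrium.

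*Remark 5.* For $N=2$, a game of index exactly $\rho_c$ is never well posed. Indeed, take unit vectors $h_{in}\in H_i$ with $Eh_{1n}h_{2n}\to\rho_c$. For $j\ne i$,
$$\|E[h_{jn}\mid y_i]-\rho_ch_{in}\|^2\le2\rho_c^2-2\rho_cEh_{1n}h_{2n}\to0.$$
If $(d_1,d_2)$ is a nonzero vector in $\ker(I+\rho_cR)$, it follows that $(I+PR)(d_1h_{1n},d_2h_{2n})\to0$. Thus, for two players, one rule learns all well-posed games with coupling matrix $R$ and index at most $\rho$ if and only if $\rho\le\rho_c$, and (9) is then such a rule.

*Remark 6.* The measurements in Appendix C are infinite Gaussian sequences. All atomless standard probability spaces are isomorphic, so each $y_i$ can be recoded as one standard normal variable, in the same way throughout the family. Theorem 4 therefore holds even for scalar measurements with Gaussian marginals. It makes no assertion about finite-dimensional *jointly* Gaussian games, or about any single game fixed in advance.

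*Remark 7.* For scalar actions, $(C_\rho)$ is diagonal stability of $I+\rho R$, and the separation in Lemma 2(b) is a block version of an argument of Barker, Berman and Plemmons [6]. The use of monotonicity to obtain uniqueness under every information structure appears in Ui [4]. Miyashita and Ui [5] give a related condition, with a converse for undirected interactions. Lemmas 2 and 3 build on these ideas. Their role here is to give a resolvent bound along the whole ray $[1,\infty)$, uniformly in the regressors, which is what the weights of Lemma 1 require.

## 4. Conclusions

For repeated quadratic games with general measurements, one number $\rho_c$, computed from the coupling matrix, separates two regimes. Below it, optimal responses to suitably weighted regressions find the equilibrium without knowledge of the opponents' parameters. Above it, no rule succeeds in all well-posed games. For $N\ge3$ we have not decided whether the well-posed games of index exactly $\rho_c$ can be learned. Our weights were chosen for their region of convergence and may have long transients, so weights with good finite-time behavior would be of interest. Dependence between the stages also remains to be studied.

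## Appendix A

*Proof of Lemma 1.* For $n\ge2$ let
$$\Omega_n=\{|z|\le1-1/n\}\cup\{0<|z|\le n,\ 1/n\le|\arg z|\le\pi\}.$$
These compact sets increase, and their interiors cover $\mathbb C\setminus[1,\infty)$. We first find a polynomial $p_n$ with nonnegative coefficients such that
$$p_n(0)=0,\qquad p_n(1)=1,\qquad|p_n|\le\tfrac12\ \text{ on }\Omega_n. \tag{A1}$$

We use a classical property of the entire function $\mathcal E_\alpha(z)=\sum_{l\ge0}z^l/\Gamma(1+\alpha l)$. If $0<\alpha<1$ and $\pi\alpha/2<\vartheta<\pi\alpha$, then $\mathcal E_\alpha$ is bounded on $\vartheta\le|\arg z|\le\pi$ [15, Theorem 1.6].

Take $\alpha=1/(2n)$ and $\vartheta=1/n$, and let $x\to+\infty$. Then $\mathcal E_\alpha(xz)/\mathcal E_\alpha(x)\to0$ uniformly on this sector. As a power series in $z$, the ratio has nonnegative coefficients that sum to one, and each coefficient tends to zero. So the ratio also tends to zero uniformly on $|z|\le1-1/n$.

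Fix $x$ such that $|z\mathcal E_\alpha(xz)/\mathcal E_\alpha(x)|\le\frac14$ on $\Omega_n$. Truncating both series at the same sufficiently high order gives (A1). Write $p_n(z)=\sum_{l=1}^{d_n}\pi_{nl}z^l$.

We now build the list $f_0,f_1,\ldots$, and with it the weights. A *cycle of type $n$* starts from the last polynomial $g$ in the list. It appends $zg,\ldots,z^{d_n-1}g$, and then
$$p_ng=z\sum_{l=1}^{d_n}\pi_{nl}\,z^{l-1}g.$$
Each of these steps has the form (3) with nonnegative weights summing to one. On $\Omega_n$, all the appended polynomials are bounded in modulus by $n^{d_n}|g|$, and the last one by $|g|/2$.

For $n=2,3,\ldots$ in turn, perform cycles of type $n$, at least once, until the last polynomial has modulus at most $(n+1)^{-d_{n+1}-1}$ on $\Omega_n$. Since $\Omega_n\subset\Omega_{n+1}$, every cycle of type $n+1$ then starts from a polynomial satisfying this bound. All polynomials produced by these cycles are therefore bounded by $1/(n+1)$ on $\Omega_n$. The lemma follows. □

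## Appendix B

*Proof of Proposition 1.* All iterates lie in $H^0$. The constants $C$ below do not depend on $e$ or $k$.

*Step 1: the polynomials of $B_e$.* Complexify $H^0$, assume $M\ge1$, and put
$$\Omega=\{z:\ |z|<\|R\|+2,\ \operatorname{dist}(z,[1,\infty))>1/(2M)\}.$$
By (ii), the bound $\|B_e\|\le\|R\|$ and the Neumann series, $(z-B_e)^{-1}$ exists and has norm at most $2M$ for every $z\notin\Omega$. Cauchy's formula on $\partial\Omega$ and Lemma 1 give
$$q_k:=\sup_e\|f_k(B_e)\|\le C\max_{\partial\Omega}|f_k|\longrightarrow0. \tag{B1}$$
In particular, the $q_k$ are bounded.

*Step 2: one epoch without noise.* Let $\gamma_e^*=-(I-B_e)^{-1}c$. By (6),
$$(I-B_e)(\gamma_e^*-\gamma^*)=(P-P_e)R\gamma^*,$$
so $\|\gamma_e^*-\gamma^*\|\le Mb_e$. Put
$$\bar\gamma^k=\gamma_e^*+f_k(B_e)(\gamma^{e,0}-\gamma_e^*),\qquad x_e=\|\gamma^{e,0}-\gamma^*\|.$$
Then $\bar\gamma^0=\gamma^{e,0}$. By (3) and (B1),
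$$\bar\gamma^{k+1}=-c+\sum_lw_{kl}B_e\bar\gamma^l,\qquad\|\bar\gamma^k-\gamma^*\|\le q_kx_e+Cb_e. \tag{B2}$$

*Step 3: the noise.* For a random element $\eta$ of $H$ write $\|\eta\|_*=(E\|\eta\|^2)^{1/2}$. Given the history before its batch, $g^{e,k}$ is an average of $2^e$ independent terms with mean $P_eR\gamma^{e,k}$. Since the regressors are orthonormal, the second moment of each term is the left side of (iii) at $\gamma=\gamma^{e,k}$. Hence $\xi^k=g^{e,k}-P_eR\gamma^{e,k}$ satisfies
$$\|\xi^k\|_*\le\nu_e\|\gamma^{e,k}\|_*,\qquad\nu_e=\sqrt\kappa\;2^{-(1-a)e/2}.$$
By induction all iterates have finite second moments. Put $X_e=(Ex_e^2)^{1/2}$.

The differences $\eta^k=\gamma^{e,k}-\bar\gamma^k$ satisfy
$$\eta^0=0,\qquad\eta^{k+1}=\sum_lw_{kl}(B_e\eta^l-\xi^l).$$
By (B2), $\|\gamma^{e,l}\|_*\le C(1+X_e)+\|\eta^l\|_*$. With $\Lambda=1+\|R\|+\sqrt\kappa$ we obtain
$$\|\eta^{k+1}\|_*\le(\Lambda-1)\max_{l\le k}\|\eta^l\|_*+C\nu_e(1+X_e).$$
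Thus $\|\eta^k\|_*\le C\Lambda^k\nu_e(1+X_e)$. For $Z_e=\max_{k\le k_e}\|\eta^k\|$ it follows that
$$(EZ_e^2)^{1/2}\le\varepsilon_e(1+X_e),\qquad\varepsilon_e=Ck_e\Lambda^{k_e}\nu_e\le2^{-(1-a)e/2+C\sqrt e}. \tag{B3}$$

*Step 4: convergence.* On every sample path,
$$\|\gamma^{e,k}-\gamma^*\|\le q_kx_e+Cb_e+Z_e,\qquad0\le k\le k_e. \tag{B4}$$
Taking $k=k_e$ gives
$$x_{e+1}\le q_{k_e}x_e+Cb_e+Z_e,\qquad X_{e+1}\le(q_{k_e}+\varepsilon_e)X_e+Cb_e+\varepsilon_e. \tag{B5}$$
Since $q_{k_e}$, $\varepsilon_e$ and $b_e$ tend to zero, the second inequality gives $X_e\to0$. Then (B3) gives $\sum_eEZ_e^2<\infty$, so $Z_e\to0$ in mean square and with probability one. The first inequality in (B5) now gives $x_e\to0$ with probability one. By (B4), both kinds of convergence hold along all stages.

Finally, let $b_e^2=O(2^{-\beta e})$ and $0<\delta<\min(\beta,1-a)$. By (B5), $Y_e=2^{\delta e/2}X_e$ satisfies $Y_{e+1}\le o(1)Y_e+o(1)$, so it tends to zero. By (B3) and (B4), the mean square error throughout epoch $e$ is $O(2^{-\delta e})$. Every stage $t$ of that epoch satisfies $t\le k_e2^{e+1}$. Choosing $\delta>p$ gives (10). □

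## Appendix C

*Proof of Theorem 4.* We build games from infinitely many independent blocks. Each block has a visible part which, taken alone, is nearly singular. Extra information, hidden at an unknown position in a list of noises, may remove the near singularity. The use of a category argument to rule out consistent estimates is classical; compare Le Cam and Schwartz [18].

Since $\rho_c<1$, we may decrease $\rho$ so that
$$\rho^2<\rho_c<\rho<1\qquad\text{and}\qquad I+\rho\mathcal T\text{ is invertible}.$$
Normalize $L$ in (11) by $\sum_i\operatorname{tr}L_iL_i'=1$. For $k\ge1$ put $\tau_k=\rho_c(1-4^{-k})$. Then
$$(I+\tau_k\mathcal T)L=4^{-k}L. \tag{C1}$$
Since $\tau_k<\rho_c$, Lemma 3 applied to the linear functions under $\Gamma_{\tau_k}$ shows that $I+\tau_k\mathcal T$ is invertible.

*Step 1: the games.* Let $(x_i)$ have law $\Gamma_\rho$, and let the $\omega_i$ be independent standard Gaussian noises of the same dimensions. With $\cos^2\vartheta_k=\tau_k/\rho$, put
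$$v_i=x_i\cos\vartheta_k+\omega_i\sin\vartheta_k,\qquad\tilde v_i=x_i\sin\vartheta_k-\omega_i\cos\vartheta_k. \tag{C2}$$
Call the law of $(v,\tilde v)$ the *linked law* of level $k$. It is a nondegenerate Gaussian law with covariance $\succeq(1-\rho)I$. Under it, $v$ has law $\Gamma_{\tau_k}$ and each pair $(v_i,\tilde v_i)$ is standard.

Block $k$ consists of vectors $v^k,\tilde v^{k,1},\tilde v^{k,2},\ldots$ and has a parameter $n_k\in\{1,2,\ldots,\infty\}$. If $n_k<\infty$, then $(v^k,\tilde v^{k,n_k})$ has the linked law. If $n_k=\infty$, then $v^k$ has law $\Gamma_{\tau_k}$. In both cases all remaining $\tilde v^{k,n}$ are standard Gaussian and independent of everything else. Different blocks are independent. Set
$$y_i=(v_i^k,\tilde v_i^{k,n})_{k,n\ge1},\qquad s_i=\sum_{k\ge1}2^{-k}L_iv_i^k.$$

Our family consists of the games in which at most one $n_k$ is infinite. In all of them $y_i$ is a sequence of independent standard normal variables, and $s_i$ is the same function of $y_i$. Thus the laws of the pairs $(s_i,y_i)$, the space $H$ and its norm are common to the family. By Lemma 4 the index is at most $\rho$.

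*Step 2: well-posedness.* Split $H_i$ into the closed span of the coordinates of $y_i$ and its orthogonal complement $V_i$. Conditional expectation given $y_i$ maps linear functions of $y_j$ to linear functions of $y_i$. Taking adjoints shows that it maps $V_j$ into $V_i$. So $I+PR$ preserves both the linear profiles and $V=\bigoplus_iV_i^{m_i}$.

On $V$ it has a bounded inverse by Lemmas 4 and 3, because $\rho^2<\rho_c$. On the linear profiles it splits orthogonally over the blocks. If $n_k<\infty$, undoing the orthogonal change of variables (C2) shows that it acts in block $k$ as $(I+\rho\mathcal T)\oplus I$. If $n_k=\infty$, it acts as $(I+\tau_k\mathcal T)\oplus I$. At most one block is of the second kind, so the game is well posed.

*Step 3: the equilibria.* Let $\Pi$ be the orthogonal projection onto the profiles in which $\gamma_i$ is linear in $(v_i^k)_{k\ge1}$. It is common to the family and annihilates constants. In a given game, all equilibria therefore have the same image $\Pi\gamma^*$.

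The component of $c=s$ in block $k$ has norm $2^{-k}$. If $n_k<\infty$, the coefficient of $v^k$ in $\gamma^*$ has norm at most $C2^{-k}$, where $C=\max(1,\|(I+\rho\mathcal T)^{-1}\|)$. This coefficient depends neither on the finite value of $n_k$ nor on the other blocks. If $n_k=\infty$, the coefficient is $-2^kL$, by (C1).

Consequently $\Pi\gamma^*$ is one fixed profile $\zeta$ when all parameters are finite, and one fixed profile $\zeta_k$ when only $n_k$ is infinite. Moreover,
$$\|\zeta_k-\zeta\|\ge2^k-C\ge1\qquad\text{for all large }k. \tag{C3}$$

*Step 4: hiding the link.* For finite $r$, draw $n_k$ once, uniformly from $\{1,\ldots,r\}$. For $r=\infty$, put $n_k=\infty$. Let $Q_{k,r}^t$ be the resulting law of $t$ observations of block $k$.

Let $\ell(v,\tilde v)$ be the density of the linked law with respect to the product of $\Gamma_{\tau_k}$ and the standard Gaussian law. For finite $r$,
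$$\frac{dQ_{k,r}^t}{dQ_{k,\infty}^t}=\frac1r\sum_{n=1}^r\ \prod_{t'=1}^t\ell\big(v^k(t'),\tilde v^{k,n}(t')\big).$$
Under $Q_{k,\infty}^t$, given the observations of $v^k$, the products are independent and identically distributed with mean one. By the $L^1$ law of large numbers, the conditional mean of the absolute difference between this density and $1$ tends to zero. That conditional mean is at most $2$. Hence $Q_{k,r}^t\to Q_{k,\infty}^t$ in total variation as $r\to\infty$.

Choose $r_k^0$ so that this distance is at most $2^{-k}$ whenever $r\ge r_k^0$ and $t\le k$. Define the product spaces
$$\mathcal X=\prod_k\{r_k^0,r_k^0+1,\ldots\},\qquad\overline{\mathcal X}=\prod_k\{r_k^0,r_k^0+1,\ldots,\infty\},$$
where each factor of $\overline{\mathcal X}$ is the one-point compactification of the corresponding discrete factor of $\mathcal X$.

For $\mathbf r\in\overline{\mathcal X}$, draw the $n_k$ independently as above. The first $t$ observations then have law $Q_{\mathbf r}^t=\bigotimes_kQ_{k,r_k}^t$. The total variation distance between two products is at most the sum of the distances between their factors. For $k_0\ge t$, the factors with $k>k_0$ contribute at most $2^{1-k_0}$, and each of the other factors is continuous in $r_k$. Thus, for each $t$, the map $\mathbf r\mapsto Q_{\mathbf r}^t$ is continuous in total variation on $\overline{\mathcal X}$.

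*Step 5: the contradiction.* Suppose that some rule approaches the equilibrium set in probability in every game of the family. Put
$$F_t(\mathbf r)=E_{\mathbf r}\min\big(1,\|\Pi\hat\gamma^{(t)}-\zeta\|\big),$$
where the expectation is over $Q_{\mathbf r}^t$ and the seed. By Step 4, each $F_t$ is continuous on $\overline{\mathcal X}$. Condition on $(n_k)$, and use Step 3 and dominated convergence. This gives
$$F_t(\mathbf r)\to0\quad\text{if }\mathbf r\in\mathcal X, \tag{C4}$$
$$F_t(\mathbf r)\to1\quad\text{if }r_k\text{ is the only infinite coordinate and (C3) holds for }k. \tag{C5}$$

The space $\mathcal X$ is completely metrizable. By (C4) it is covered by the closed sets
$$\{\mathbf r\in\mathcal X:\ F_t(\mathbf r)\le\tfrac12\text{ for all }t\ge t_0\},\qquad t_0=1,2,\ldots.$$
By Baire's theorem, one of them contains a cylinder obtained by fixing finitely many coordinates. Take a point of this cylinder and a free coordinate $k$ for which (C3) holds, and let $r_k\to\infty$. By continuity, the limit point satisfies $F_t\le\frac12$ for all $t\ge t_0$. This contradicts (C5). □
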